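# On the Cost of Reducing Zero-sum Markov Games to Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the value function of a discounted zero-sum Markov game lies in a class that can be learned from $n$ noisy labels. We determine how many simulator calls are then needed to learn it from the game, in the worst case over all function classes. Consider deterministic transitions, $K$ joint actions and discount factor $\gamma$, and let $\beta=\log K/\log(1/\gamma)$. Up to logarithmic factors in cost and accuracy, the answer is $n^{\max\{1,\beta/2\}}$ if the labelled states are chosen in advance. It is $n^{\max\{3/2,(\beta+1)/2\}}$ if they are chosen adaptively, or if the learner can only be used as a black box. In particular, games are no harder than regression, for every class and every metric loss, exactly when $K\gamma^2\le1$. With stochastic transitions the two problems remain polynomially related. For learners that are stable in the supremum norm, the regression rate is preserved at every discount factor. The upper bounds allow simultaneous moves and place no structural assumption on rewards or transitions.

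## 1 Introduction

AlphaGo Zero (Silver et al., 2017) turns a game into a sequence of supervised learning problems, with labels supplied by search. Shah, Somani, Xie and Xu (2020) formalized this scheme as Explore-Improve-Supervise (EIS). They instantiated it for deterministic turn-based games with a Lipschitz value function on a $d$-dimensional state space. Their instance uses $\widetilde O(\varepsilon^{-(d+4)})$ transitions, whereas regression needs $\widetilde\Theta(\varepsilon^{-(d+2)})$ labels. They asked whether better modules give tighter bounds, and whether the method extends to simultaneous moves.

Behind these questions lies a general one. *If a class of value functions can be learned from $n$ labels, how many transitions does it take to learn the same class from a game?* We answer it for arbitrary classes.

**Our Contributions.** Call a learner *passive* if it chooses its states before seeing any label, and *active* otherwise. Put
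$$\beta=\frac{\log K}{\log(1/\gamma)},\qquad \omega_0=\max\{0,\beta-2\}.$$
For deterministic transitions we prove the following bounds on the number of simulator calls. In the last column, $\varepsilon$ is the accuracy and $\Lambda$ is the factor by which the learner may amplify a bias in its labels.

| Learner | Any metric loss (Theorem 1) | Supremum norm (Theorem 2) |
|---|---|---|
| passive | $n^{1+\omega_0/2}$ | $n\Lambda^{\omega_0}$ |
| active, or used as a black box | $n^{3/2+\omega_0/2}$ | $n\Lambda^{1+\omega_0}/\varepsilon$ |

Theorem 3 shows that all four entries are optimal up to logarithmic factors. The upper bounds also hold for stochastic transitions, with a larger finite exponent in place of $\omega_0$.

The first row is the main difficulty. By the black-box lower bound, it cannot be reached by manufacturing labels and handing them to the learner. We show instead that a cheap, randomly truncated search carries at least as much information as a label. We then prove that such an information ordering transfers estimation guarantees in every metric (Lemma 7).

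**Related Work.** Finite-sample results for games with large state spaces usually impose structure on the model, such as linear transitions (Jia et al., 2019; Xie et al., 2020). Much of the work that assumes only realizability of the optimal value concerns MDPs. For linear classes, Weisz et al. (2021) give a planner with polynomial query cost for a fixed number of actions, and Weisz et al. (2022) give exponential lower bounds with more actions. For general classes, Xie and Jiang (2021) and Mhammedi et al. (2024) add coverage conditions. Langford and Zadrozny (2005) relate policy performance to classification error. Winnicki and Srikant (2023) use lookahead to stabilize policy iteration in games.

Estimating the value of a single state goes back to Kearns et al. (2002); see arXiv:2612.24076 and arXiv:2612.32437 for recent work. The exponent $\max\{2,\beta\}$ appears in open-loop planning (Bubeck and Munos, 2010).

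**Comparison with Prior Work.** We know of no earlier sharp comparison between the two sample complexities that holds for arbitrary classes. The analysis of Shah et al. requires a learner with bounded error amplification in the supremum norm, and it computes every label to full accuracy. Theorem 1 needs neither. Theorem 2 gives the regression rate for their Lipschitz class, and for all Hölder classes, with simultaneous moves and stochastic transitions (Corollary 5).

Several of our tools are known:

- Randomized multilevel estimation follows Giles (2008) and Rhee and Glynn (2015).
- The search for stochastic transitions adapts the scheme of Beck et al. (2025).
- The "less noisy" order is due to Körner and Marton (1977). For its tensorization and its relation to erasure channels, see Polyanskiy and Wu (2017).
- The lower bounds for the second row adapt the approximate index function of Ben-David and Blais (2020).

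**Organization.** Section 2 defines the two learning problems. Section 3 describes the algorithm, and Section 4 states what it requires of its modules. Section 5 contains the main results, and Section 6 instantiates the modules. Proofs are in the appendices.

## 2 Markov Games and Supervised Learning

### 2.1 Two-player Zero-sum Markov Games

The state space $\mathcal S$ is an arbitrary measurable space. At state $s$ the players choose actions simultaneously. The set $\mathcal A(s)$ of action pairs has at most $K\ge2$ elements. A pair $a$ produces a random reward $r\in[-1,1]$ and a next state $s'\in\mathcal S\cup\{\bot\}$. The game ends at $\bot$, where all value functions and estimates are zero. For $\gamma\in(0,1)$, the equilibrium value satisfies (Shapley, 1953)
$$V^*(s)=\operatorname{val}Q^*(s,\cdot),\qquad Q^*(s,a)=\mathbb E[r+\gamma V^*(s')\mid s,a].$$
Here $\operatorname{val}$ is the value of a matrix game. It is 1-Lipschitz in the maximum norm. A game is *turn-based* if at each state one player has only one action. It is *deterministic* if $s'$ is determined by $(s,a)$; rewards may still be random.

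By a *function* we mean a measurable map $\mathcal S\to[-\frac12,\frac12]$. Our only assumption is that $V^*$ belongs to a class $\mathcal F$ of functions. The range can always be arranged by rescaling rewards.

A *solver* may call a simulator at any $(s,a)$ to obtain an independent sample of $(r,s')$. Its *cost* is the worst-case expected number of calls.

### 2.2 Supervised Learning

A *label* of a function $g$ at $s$ is an independent random sign with mean $g(s)$. A *learner* requests at most $n$ labels and outputs a function. A passive learner draws its list of states, the *design*, from a fixed distribution. An active learner may choose each state after seeing the earlier labels.

Error is measured by a *loss* $\rho$, which is any pseudometric on functions with $\rho\le1$. Examples are the supremum norm, an $L^p$ norm under a probability measure, and the error at one state. Learners and their errors are assumed measurable.

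If every action at $s$ pays a label of $f$ at $s$ and ends the game, then $V^*=f$. A solver is therefore also an active learner, with the same expected number of queries. We study the converse.

Throughout, $K$ and $\gamma$ are fixed. The notation $\widetilde O$ hides constants and powers of logarithms of the displayed parameters, accuracies and failure probabilities. These depend on $K$ and $\gamma$, but not on $\mathcal S$, $\mathcal F$ or $\rho$.

## 3 EIS with Randomly Truncated Search

An iteration starts from a function $V$ with $\|V-V^*\|_\infty\le\Delta\le1$ and a bias budget $\tau\le\Delta$. Put
$$\delta_j=2^{-j}\Delta,\qquad J=\lceil\log_2(2\Delta/\tau)\rceil .$$

**Exploration Module.** We visit the states that the learner asks for.

**Improvement Module.** At a visited state $s$, search refines $V(s)$ one digit at a time. Set $z_0=V(s)$. For $j=1,\dots,J$:

1. Obtain an estimate $x_j$ of $V^*(s)$ with accuracy $\delta_j/2$ and failure probability $\tau/(2J)$.
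2. Choose the digit $c_j\in\{-2,\dots,2\}$ that minimizes $|z_{j-1}+c_j\delta_j-x_j|$.
3. Let $z_j$ be $z_{j-1}+c_j\delta_j$ clipped to $[-\frac12,\frac12]$.

Each visit uses fresh samples. We always have
$$|z_j-z_{j-1}|\le2\delta_j. \tag{1}$$
Later digits are expensive, so only a random initial segment is computed.

**Supervised Learning Module.** There are two modes.

*Label mode.* Let $j_0$ be the least $j\ge0$ such that $\delta_j\le\frac14$ or $j=J$. Select at most one index in $\{j_0+1,\dots,J\}$, choosing $j$ with probability $4\delta_j$. Give the learner a random sign with mean
$$z_{j_0}+\frac{z_j-z_{j-1}}{4\delta_j}, \tag{2}$$
or with mean $z_{j_0}$ if no index is selected.

*Decoding mode* (passive learners). Draw $R\in\{0,\dots,J\}$ with
$$\mathbb P(R\ge j)=q_j:=\min\{1,16J\delta_j^2\},\qquad 1\le j\le J, \tag{3}$$
and record $(R,c_1,\dots,c_R)$. Do this on logarithmically many independent designs. Then apply the estimator constructed in Appendix C to the records.

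Digit $j$ costs at least of order $\delta_j^{-2}$. Label mode computes it with probability about $\delta_j$, and decoding mode with probability about $\delta_j^2$. This accounts for the gap between the two rows of the table.

For a general loss we run one iteration, from $V=0$ and $\Delta=1$. For the supremum norm we iterate, halving $\Delta$ each time.

## 4 Properties of Modules

### 4.1 Improvement Module

**Property 1 (Improvement with exponent $\omega\ge0$).** Given a function $V$, a state $s$, numbers $0<\delta\le\Delta\le1$ and $\eta\in(0,1)$, the module makes
$$\widetilde O\big(\delta^{-2}(\Delta/\delta)^{\omega}\big)$$
simulator calls. If $\|V-V^*\|_\infty\le\Delta$, its output is within $\delta$ of $V^*(s)$ with probability at least $1-\eta$.

Proposition 4 provides such a module for all games, with $\omega=\omega_0$ for deterministic games.

### 4.2 Supervised Learning Module

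A learner has *accuracy* $u$ and *tolerance* $\tau$ if its output $\hat f$ satisfies
$$\mathbb P\big(\rho(\hat f,f)\le u\big)\ge\tfrac23$$
whenever $f\in\mathcal F$ and the labels come from a function $g$ with $\|g-f\|_\infty\le\tau$. Tolerance zero is the usual well-specified guarantee, and it is all that Theorem 1 assumes. Theorem 2 takes advantage of greater tolerance.

**Property 2 ($(n,\varepsilon,\Lambda)$-learnability, $\Lambda\ge1$).** For each $u\in[\varepsilon,1]$, some learner with at most $n$ labels has accuracy $u$ in the supremum norm and tolerance $u/\Lambda$.

We say that the property holds *passively* if these learners are passive. The number $\Lambda$ plays the role of the generalization constant of Shah et al., but it may grow with $n$.

## 5 Main Results: Sample Complexity and Lower Bounds

### 5.1 Arbitrary Classes and Losses

**Theorem 1.** *Let Property 1 hold, and let $\mathcal F$ and $\rho$ be arbitrary. Suppose that a learner with $n$ labels has accuracy $\varepsilon\le\frac13$ and tolerance zero. Then there are solvers with the following guarantees, each holding with probability at least $\frac23$ whenever $V^*\in\mathcal F$.*

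*(a) If the learner is passive, then $\rho(\hat V,V^*)=O(\varepsilon\log(n/\varepsilon))$ at cost $\widetilde O(n^{1+\omega/2})$.*

*(b) For any learner, $\rho(\hat V,V^*)\le3\varepsilon$ at cost $\widetilde O(n^{3/2+\omega/2})$.*

For deterministic games with $K\gamma^2\le1$, the cost in (a) is $\widetilde O(n)$. Every polynomial rate for passive regression then transfers to games, up to logarithms. For all games, a class has polynomial sample complexity if and only if it does for active regression.

### 5.2 The Gain from Iteration

**Theorem 2.** *Let Property 1 hold, and let $\mathcal F$ be $(n,\varepsilon,\Lambda)$-learnable with $\varepsilon\le\frac13$. Then there are solvers with the following guarantees, each holding with probability at least $1-\eta$ whenever $V^*\in\mathcal F$.*

*(a) If the learners are passive, then $\|\hat V-V^*\|_\infty=O(\varepsilon\log(n/\varepsilon))$ at cost $\widetilde O(n\Lambda^{\omega})$.*

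*(b) For any learners, $\|\hat V-V^*\|_\infty\le\varepsilon$ at cost $\widetilde O(n\Lambda^{1+\omega}/\varepsilon)$.*

Thus passive learners with polylogarithmic $\Lambda$ give cost $\widetilde O(n)$ for every $\gamma<1$.

### 5.3 Matching Lower Bounds

A *black-box solver* is given the state space and the parameters, but not $\mathcal F$. It may run the learners on labels of its choice, and it must succeed for every class and every valid family of learners. The solvers in Theorems 1(b) and 2(b) are of this kind. They run the learners polylogarithmically many times.

**Theorem 3.** *Fix $K\ge2$, $\gamma\in(0,1)$ and $\kappa>0$. There is a constant $C$ with the following property. Suppose that*
$$B\ge1,\qquad \varepsilon\le\frac1{6B},\qquad \Lambda\ge48B,\qquad n\ge\max\{3,\,C(\Lambda/\varepsilon)^2\log^2n\},$$
*and put $N_0=n(\Lambda/B)^{\omega_0}/(C\log^2n)$. Consider solvers that achieve $\|\hat V-V^*\|_\infty\le B\varepsilon$ with probability at least $\frac23$ on deterministic turn-based games.*

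*(a) For some passively $(n,\varepsilon,\Lambda)$-learnable class, every solver has cost at least $N_0$.*

*(b) For some $(n,\varepsilon,\Lambda)$-learnable class, every solver has cost at least $N_0\Lambda/(B\varepsilon)$.*

*(c) Every black-box solver that runs the learners at most $n^\kappa$ times has cost at least $N_0\Lambda/(B\varepsilon)$, for some passively $(n,\varepsilon,\Lambda)$-learnable class and choice of passive learners.*

Taking $B$ logarithmic covers the loss of accuracy in the upper bounds. So Theorem 2 is tight for deterministic games throughout this parameter range. Taking also $\varepsilon=\log^{-2}n$ and $\Lambda=\sqrt n/\log^4n$ shows that both exponents in Theorem 1 are optimal for such games.

For stochastic games, the optimal passive exponent can be identified implicitly. Let $p^*$ be the infimum of those $p\ge2$ for which a single value can always be estimated to accuracy $\delta$ with $O(\delta^{-p})$ calls. Theorem 1 uses Property 1 only with $V=0$ and $\Delta=1$, so part (a) holds with every exponent above $p^*/2$. No exponent below $p^*/2$ is possible: take the class of all functions, with the loss at one state, for which $n=O(\varepsilon^{-2})$.

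## 6 Implementation: Instantiating the Modules

**Improvement Module.**

**Proposition 4.** *Property 1 holds with $\omega=\omega_0$ for deterministic games. It holds with $\omega=O\big(\frac1{1-\gamma}\log\frac K{1-\gamma}\big)$ for all games.*

**Supervised Learning Module.** Piecewise polynomial interpolation satisfies Property 2 on Hölder classes with constant $\Lambda$.

**Corollary 5.** *Fix $\alpha>0$ and $d$, and let $\mathcal F$ be the functions in a fixed $\alpha$-Hölder ball on $[0,1]^d$. With simultaneous moves and stochastic transitions, the optimal cost of estimating $V^*$ to accuracy $\varepsilon$ in the supremum norm is $\widetilde\Theta(\varepsilon^{-2-d/\alpha})$.*

Here the constants also depend on the ball. The case $\alpha=1$ closes the gap between $d+4$ and $d+2$ for the value function.

**Equilibrium Strategies.** Both procedures in Proposition 4 estimate $Q^*(s,\cdot)$ to the same accuracy as $V^*(s)$. A model $Q$ of $Q^*$ also yields the model $\operatorname{val}Q$ of $V^*$, with no larger error. Theorems 1 and 2 therefore hold, with the same proofs, for a class of functions of $(s,a)$ that contains $Q^*$. If $\|\hat Q-Q^*\|_\infty\le\varepsilon$, then solving the matrix games $\hat Q(s,\cdot)$ gives each player a strategy that guarantees $V^*$ up to $2\varepsilon/(1-\gamma)$.

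## 7 Conclusion

We determined the worst-case number of transitions needed to replace $n$ labels in deterministic discounted games. It depends on the branching and the discount only through $\beta$. Adaptive exploration, or treating the learner as a black box, raises its exponent by exactly one half.

The results concern sample complexity at fixed $K$ and $\gamma$, with a simulator available at every state. Decoding mode is not computationally efficient, and Theorem 3(c) rules out a black-box substitute. We have not computed $p^*$ for stochastic games. We also do not know whether the logarithmic loss of accuracy in decoding mode is necessary.

# Appendices

## A Preliminary Facts

Information is measured in nats.

**Divergences.** Pinsker's inequality states that $\mathrm{TV}^2\le\mathrm{KL}/2$. For random signs with means $a$ and $b$, where $|b|\le\frac12$,
$$\mathrm{KL}\le\chi^2=\frac{(a-b)^2}{1-b^2}\le\tfrac43(a-b)^2. \tag{4}$$

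**Hoeffding's Inequality.** A sum of $\nu$ independent variables in $[-1,1]$ exceeds its mean by $x$ or more with probability at most $e^{-x^2/(2\nu)}$.

**Boosting.** Take $k$ independent estimates, each within $u$ of the target with probability at least $\frac23$. With probability at least $1-e^{-k/18}$, more than half are within $u$. In that case some estimate is within $2u$ of more than half of the estimates, and any such estimate is within $3u$ of the target. For the supremum norm, the pointwise median is within $u$.

**Minimax Theorem.** Suppose that the possible laws of an observation are dominated by a finite measure $\mu$, that there are finitely many decisions, and that the loss is bounded. If every finitely supported prior admits a randomized rule with Bayes risk at most $r$, then a single rule has risk at most $r$ at every parameter.

This follows from Fan (1953). Randomized rules form a convex, weak-\* compact set of tuples in $L^\infty(\mu)$. The Bayes risk is affine in the prior, and it is affine and weak-\* continuous in the rule.

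## B Two Comparison Lemmas

Fix a state and a model $V$, so that $z_j$ is a function of $c_{1:j}=(c_1,\dots,c_j)$. Consider two observations of the digit string $c$. The first is a sign $Y$ with mean $z_J$. The second is the record $W=(R,c_{1:R})$, with $R$ drawn independently from (3).

**Lemma 6.** *Let $U$ be finitely valued, with an arbitrary joint law with $c$. Generate $Y$ and $W$ from $c$ using independent randomness. Then $I(U;Y)\le I(U;W)$.*

*Proof.* Put $I_j=I(U;c_j\mid c_{1:j-1})$. By the chain rule,
$$I(U;W)=\sum_j\mathbb P(R=j)\,I(U;c_{1:j})=\sum_{j=1}^Jq_jI_j .$$
Let $k$ be the number of indices with $q_j=1$, and let $F=c_{1:k}$. By (4),
$$I(U;Y\mid F)\le\tfrac43\,\mathbb E\big(\mathbb E[z_J\mid U,F]-\mathbb E[z_J\mid F]\big)^2 .$$
Write $z_J=z_k+\sum_{j>k}\xi_j$ with $\xi_j=z_j-z_{j-1}$. The term $z_k$ is determined by $F$. By (1), $\xi_j$ is a function of $c_{1:j}$ with range in an interval of length $4\delta_j$. Pinsker's inequality therefore gives
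$$\mathbb E\big(\mathbb E[\xi_j\mid U,F]-\mathbb E[\xi_j\mid F]\big)^2\le8\delta_j^2\,I(U;c_{1:j}\mid F)=8\delta_j^2\sum_{l=k+1}^jI_l .$$
By Cauchy–Schwarz and the bound $\sum_{j\ge l}\delta_j^2\le\frac43\delta_l^2$,
$$I(U;Y\mid F)\le\frac{128}9J\sum_{l>k}\delta_l^2I_l\le\sum_{l>k}q_lI_l .$$
Finally, $I(U;Y)\le I(U;F)+I(U;Y\mid F)$ and $I(U;F)=\sum_{l\le k}q_lI_l$. ∎

Now let $Y$ and $W$ be any two observations whose laws depend on a parameter $\theta$. Say that $W$ is *less noisy* than $Y$ if $I(U;Y)\le I(U;W)$ for every finitely valued pair $(U,\theta)$, where the observations are independent of $U$ given $\theta$.

**Lemma 7.** *Let each $\theta$ have a target $f_\theta$ in a pseudometric space with $\rho\le1$, and let $\mathcal N$ be a finite subset of that space. Suppose that $W$ is less noisy than $Y$, and that some estimator $T(Y)\in\mathcal N$ satisfies $\mathbb E_\theta\,\rho(T(Y),f_\theta)\le r$ for all $\theta$. Then for every finitely supported prior and every $L$, some randomized $\mathcal N$-valued estimator based on $L$ independent copies of $W$ has Bayes risk at most*
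$$(2L+1)\,r+\sqrt{2^{-L}\log|\mathcal N|}.$$

*Proof.* The idea is to maintain a hint that is close to the target, and to halve repeatedly the information it holds beyond the data.

Draw $\theta$ from the prior. Given $\theta$, let $W_1,W_2,\dots$ be independent copies of $W$. We construct $U_l\in\mathcal N$, jointly distributed with $(\theta,W_{1:l})$, such that
$$\mathbb E\,\rho(U_l,f_\theta)\le(2l+1)r,\qquad I_l:=I(U_l;\theta\mid W_{1:l})\le2^{-l}\log|\mathcal N|. \tag{5}$$
For $l=0$, apply $T$ to a copy of $Y$.

Suppose that $U=U_l$ has been constructed, and write $H=W_{1:l}$. Given $\theta$, draw fresh observations $Y$ and $W=W_{l+1}$, independently of each other and of $(H,U)$. If $U'$ is independent of $W$ given $(\theta,H)$, the chain rule gives
$$I(U';\theta\mid H,W)=I(U';\theta\mid H)-I(U';W\mid H). \tag{6}$$

*Case 1: $I(U;Y\mid H)\ge I_l/2$.* Keep $U_{l+1}=U$. Applying the less noisy property conditionally on $H$ gives $I(U;W\mid H)\ge I_l/2$. Then (6) gives $I_{l+1}\le I_l/2$.

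*Case 2: $I(U;Y\mid H)<I_l/2$.* Using new randomness, draw $U_{l+1}=U'$ from the conditional law of $U$ given $(H,Y)$. Then $(U',H,Y)$ has the same law as $(U,H,Y)$, and $U'$ is independent of $\theta$ given $(H,Y)$. By (6) and data processing,
$$I_{l+1}\le I(U';\theta\mid H)\le I(U';Y\mid H)=I(U;Y\mid H)<I_l/2 .$$
The triangle inequality gives
$$\mathbb E\,\rho(U',f_\theta)\le\mathbb E\,\rho(U',T(Y))+r=\mathbb E\,\rho(U,T(Y))+r\le\mathbb E\,\rho(U,f_\theta)+2r .$$
This proves (5) in both cases.

The estimator draws $\hat U$ from the conditional law of $U_L$ given $W_{1:L}$. The divergence of the law of $(\theta,W_{1:L},U_L)$ from that of $(\theta,W_{1:L},\hat U)$ is exactly $I_L$. Since $\rho\le1$, Pinsker's inequality shows that the two risks differ by at most $\sqrt{I_L}$. ∎

## C Proofs of Theorems 1 and 2

We first analyze a single iteration.

**Proposition 8.** *Let Property 1 hold. Suppose that $V^*\in\mathcal F$ and $\|V-V^*\|_\infty\le\Delta\le1$. Take a learner with $n$ labels, accuracy $u\le1$ and tolerance $\tau\in(0,\Delta]$.*

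*(a) If the learner is passive, decoding mode has error $O(u\log(2n/u))$ with probability at least $\frac23$. Its cost is $\widetilde O(n(\Delta/\tau)^\omega)$.*

*(b) Label mode has error at most $u$ with probability at least $\frac23$. Its cost is $\widetilde O(n\tau^{-1}(\Delta/\tau)^\omega)$.*

*The cost bounds hold even if $V$ is inaccurate.*

*Proof.* **Step 1: the digits.** Suppose that $|z_{j-1}-V^*(s)|\le2\delta_j$ and $|x_j-V^*(s)|\le\delta_j/2$. Then $|x_j-z_{j-1}|\le\frac52\delta_j$, so rounding costs at most $\delta_j/2$. Clipping cannot increase the error, and hence $|z_j-V^*(s)|\le\delta_j$.

By induction and a union bound, $|z_J-V^*(s)|\le\tau/2$ with probability at least $1-\tau/2$. The function $g(s)=\mathbb Ez_J$ therefore satisfies
$$\|g-V^*\|_\infty\le\tau. \tag{7}$$
Since $\delta_J\ge\tau/4$, computing digit $j$ costs
$$\widetilde O\big(\delta_j^{-2}(\Delta/\tau)^\omega\big). \tag{8}$$

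**Step 2: label mode.** The selection probabilities sum to at most one. By (1), the quantity (2) lies in $[-1,1]$. The mean of the resulting sign telescopes to $g(s)$. The learner thus receives exact labels of $g$, and its guarantee applies by (7). Digit $j$ is computed with probability at most $8\delta_j$. Summing (8) proves (b).

**Step 3: a finite set of outputs.** Let $f_1,\dots,f_M\in\mathcal F$ be pairwise more than $2u$ apart. The events $\{\rho(\hat f,f_i)\le u\}$ are disjoint. The $i$-th has probability at least $\frac23$ under labels of $f_i$, and hence at least $\frac23 2^{-n}$ under fair signs. So $M\le2^{n+1}$, and $\mathcal F$ has a $2u$-net $\mathcal N$ with $|\mathcal N|\le2^{n+1}$.

Boost the learner with $O(\log(2/u))$ runs, so that its expected error is at most $4u$. Replace its output $\hat f$ by a nearest point $T\in\mathcal N$. For $f\in\mathcal F$ we have $\rho(T,f)\le2\rho(\hat f,f)+2u$. By (7), on labels of $g$,
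$$\mathbb E\,\rho(T,V^*)\le10u .$$

**Step 4: decoding mode.** Let $\theta$ range over the games under consideration that satisfy $V^*\in\mathcal F$ and $\|V-V^*\|_\infty\le\Delta$. The target $f_\theta$ is the value function of $\theta$. Let $\mathbf Y$ consist of a design of the boosted learner, labels of $g$ on it, and independent random coins for computing $T$. Let $\mathbf W$ consist of such a design and one record at each of its points.

We claim that $\mathbf W$ is less noisy than $\mathbf Y$. The design is independent of $(U,\theta)$, so we may condition on it. At design point $i$, generate a full digit string $c^{(i)}$, and generate $Y_i$ and $W_i$ from it. Now replace $Y_i$ by $W_i$, one index at a time. Let $O$ denote the observations at the other indices. Given $O$, the variables $Y_i$ and $W_i$ are still generated from $c^{(i)}$ by independent randomness. Lemma 6 gives $I(U;Y_i\mid O)\le I(U;W_i\mid O)$. So no replacement decreases the information about $U$, which proves the claim.

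Apply Lemma 7 with $r=10u$ and $L=\lceil\log_2((n+1)/u^2)\rceil$. Every finitely supported prior then admits a rule with Bayes risk at most $(20L+11)u$.

The design law does not depend on $\theta$, and records take finitely many values. The laws of $L$ copies of $\mathbf W$ are therefore dominated by one finite measure. The minimax theorem gives a single estimator with risk at most $(20L+11)u$ for all these games. This is the estimator of decoding mode. Markov's inequality gives the stated error.

By (3) and (8), one record has expected cost $\widetilde O((\Delta/\tau)^\omega)$. There are $O(nL\log(2/u))$ records, which proves (a). ∎

**Proof of Theorem 1.** Boost the learner with 33 runs. On labels of $f\in\mathcal F$, it has error at most $3\varepsilon$ with probability at least $\frac56$.

Let $\tau=1/(30\sqrt n)$ and $\|g-f\|_\infty\le\tau$. By (4) and the chain rule, the transcripts under $g$ and $f$ have divergence at most $44n\tau^2$, even if the learner is active. Their total variation distance is at most $\sqrt{22n}\,\tau<\frac16$. The boosted learner therefore has accuracy $3\varepsilon$ and tolerance $\tau$. Apply Proposition 8 with $V=0$ and $\Delta=1$. ∎

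**Proof of Theorem 2.** Start from $V=0$ and $\Delta=1$.

For (a), choose $\Gamma=O(\log(n/\varepsilon))$, with $\Gamma\ge1$, such that the error in Proposition 8(a) is at most $\Gamma u$ for all $u\in[\varepsilon,1]$. While $\Delta\ge2\Gamma\varepsilon$, apply that proposition with $u=\Delta/(2\Gamma)$ and $\tau=u/\Lambda$. Repeat it $O(\log(2/\eta)+\log\log(3/\varepsilon))$ times, replace $V$ by the pointwise median, and halve $\Delta$.

There are $O(\log(1/\varepsilon))$ iterations. By a union bound, $\|V-V^*\|_\infty\le\Delta$ holds throughout with probability at least $1-\eta$. Each iteration has $\Delta/\tau=2\Gamma\Lambda$, so it costs $\widetilde O(n\Lambda^\omega)$.

For (b), proceed in the same way with Proposition 8(b), taking $u=\max\{\Delta/2,\varepsilon\}$ and $\tau=u/\Lambda$. Replace $\Delta$ by $u$ after each iteration, and stop when $\Delta=\varepsilon$. Here $\Delta/\tau\le2\Lambda$ and $\tau^{-1}\le\Lambda/\varepsilon$, which gives the stated cost. ∎

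## D Proof of Theorem 3

Only the maximizer has choices in the games below, and the transitions are fixed and known. Put
$$t=\frac{48B\varepsilon}{\Lambda}\le\varepsilon,\qquad D=\frac{(\varepsilon/t)^{\omega_0}}{3t^2},\qquad \ell=\lceil(\kappa+2+\omega_0)\log_2n\rceil+10,\qquad \nu=\Big\lceil\frac{1024\,\ell}{t^2}\Big\rceil .$$
Since $t^{-2}\le n$, each of $n$, $n^\kappa$ and $D/t$ is at most $2^{\ell-10}$.

**Step 1: a gadget that hides one bit.** Take a complete $K$-ary tree with states at depths $0,\dots,k-1$. The $K^k$ actions at the last level, called *arms*, pay random signs and end the game. All other actions pay zero. Fix $M=\lfloor K^k/2\rfloor$ disjoint pairs of arms.

If the gadget is *off*, all arms have mean zero. If it is *on*, one uniformly chosen pair has means $(h,-h)$ or $(-h,h)$, each with probability $\frac12$, and all other arms have mean zero.

Take $k=1$ if $\beta\le2$, and $k=1+\lfloor\log(\varepsilon/t)/\log(1/\gamma)\rfloor$ otherwise. Set $h=t\gamma^{-(k-1)}\le\varepsilon$. All state values then lie in $[0,\varepsilon]$. The root has value $t$ if the gadget is on and $0$ if it is off. Moreover $M/h^2\ge D$. This is immediate for $\beta\le2$. For $\beta>2$ it follows from $M\ge K^k/3\ge(\varepsilon/t)^\beta/3$.

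Consider a transcript with $j$ pulls of one pair. The likelihood ratios of its two orientations, relative to fair signs, have product $(1-h^2)^j$. Their average is thus at least $(1-h^2)^{j/2}\ge1-jh^2$. Averaging over pairs, a transcript with $j$ calls in the gadget has on-to-off likelihood ratio
$$\mathcal L\ge1-j/D. \tag{9}$$

**Step 2: the classes.** A game consists of $m$ disjoint blocks. Each block has a secret $\sigma\in\{0,1\}^\ell$ and $2^\ell$ *answer states*. Answer state $\sigma$ pays $3B\varepsilon\le\frac12$, the others pay zero, and all of them end the game.

Say that $y\in\{\pm1\}^\nu$ *matches* $x\in\{\pm1\}^\nu$ if $\langle x,y\rangle\ge\nu t/8$. The rest of a block depends on the part of the theorem.

(a) There are $\ell$ gadgets. Gadget $i$ is on if and only if $\sigma_i=1$.

(b) There are a key $x\in\{\pm1\}^\nu$ and $\nu$ gadgets. Gadget $i$ is on if and only if $x_i=1$. There is also a state $(y,j)$ for each $y\in\{\pm1\}^\nu$ and $j\le\ell$. It pays $t\sigma_j$ if $y$ matches $x$, pays zero otherwise, and ends the game.

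(c) There are $\nu$ gadgets as in (b), but no states $(y,j)$. The key is $x=x^\sigma$, where $(x^{\sigma'})_{\sigma'}$ is a code attached to the block. Call the code *good* if distinct indices have codewords with inner product at most $\nu/8$.

The class $\mathcal F$ consists of the value functions of all these games. In (c), the codes are fixed and good, and each choice of codes defines a separate class. Uniformly random codes are all good except with probability $m4^\ell e^{-\nu/128}$, which is below $0.01$ for $m\le n$.

**Step 3: the learners.** For $u\ge3B\varepsilon$, output zero. For smaller $u\ge\varepsilon$, the bias is at most $u/\Lambda\le t/16$. It then suffices to recover every secret, because all states other than answer states have values in $[0,\varepsilon]$. The learner outputs $3B\varepsilon$ at the recovered answer states and zero elsewhere.

A value in $\{0,t\}$ can be identified from $O(\ell/t^2)$ labels with failure probability $e^{-2\ell}$. Doing so at each gadget root gives a passive learner for (a).

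For (b) and (c), request one label at each root. Let $y_i$ be that label with probability $\frac12$, and otherwise an independent sign with mean $-t/2$. Then
$$|\mathbb Ey_i-x_it/4|\le t/32 .$$
So $\mathbb E\langle x,y\rangle\ge7\nu t/32$, and $y$ fails to match $x$ with probability at most $e^{-\nu t^2/512}\le e^{-2\ell}$.

In (b), the learner next reads $\sigma$ from the states $(y,j)$.

In (c), it outputs the first $\sigma'$ whose codeword is matched by $y$, or zero on the block if there is none. For $\sigma'\ne\sigma$ we have $\mathbb E\langle x^{\sigma'},y\rangle\le\nu t/16$. Each wrong codeword is thus matched with probability at most $e^{-2\ell}$. This learner is passive.

Each learner uses at most $C_0\ell^2/t^2$ labels per block, for an absolute constant $C_0\ge1$. Take
$$m=\lfloor nt^2/(C_0\ell^2)\rfloor .$$
This is at least one when $C$ is large. A union bound over the blocks shows that $\mathcal F$ is $(n,\varepsilon,\Lambda)$-learnable.

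**Step 4: reduction to one block.** Draw all secrets, keys or codes, and hidden pairs uniformly and independently. Put $T=D/10$ in (a), and $T=D/t$ in (b) and (c). We show that the cost is at least $mT/5$. Substituting the parameters then proves the theorem.

Suppose that the cost is smaller. Then some block receives at most $T/5$ calls in expectation. In (c), we count calls only on the event that all codes are good. An output with error at most $B\varepsilon$ identifies the secret of this block.

Simulate the other blocks internally. Stop before exceeding $T$ calls in the chosen block or, in (c), $n^\kappa$ learner runs. By Markov's inequality, the resulting algorithm finds $\sigma$ with probability at least
$$0.99\cdot\tfrac23-\tfrac15>0.4 .$$
We now contradict this bound.

**Step 5: part (a).** Compare with a blank block, in which all gadgets are off and all answer states pay zero. Fix $\sigma$ and a blank transcript that avoids answer state $\sigma$. By (9), its likelihood under $\sigma$ is at least $1-T/D=0.9$ times its blank likelihood.

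A blank run visits or outputs at most $T+1$ secrets. Averaging over $\sigma$, the failure probability is at least $0.9\,(1-(T+1)2^{-\ell})>0.8$. This is a contradiction.

**Step 6: parts (b) and (c).** Now let the blank block keep its gadgets, set according to the uniform key $x$. All its other states pay zero, and in (c) the learner always outputs zero on this block.

A *guess* is a vector $y$ that appears in a query $(y,j)$ in (b), or that the learner forms from submitted labels in (c). We include guesses in the transcript. The real and blank runs can be coupled to agree until one of the following happens:

- answer state $\sigma$ is visited;
- a guess matches $x$;
- in (c), a guess matches another codeword.

We bound these events in the blank run. There $\sigma$ is independent of the transcript, so it is visited or output with probability at most $(T+1)2^{-\ell}$. In (c), the other codewords are uniform and independent of the transcript. One of them is matched with probability at most $n^\kappa2^\ell e^{-8\ell}$.

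It remains to consider $x$. Given the transcript so far, its coordinates are independent, since both the prior and the likelihood factor over gadgets. Their conditional means are
$$b_i=\frac{\mathcal L_i-1}{\mathcal L_i+1},$$
where $\mathcal L_i$ is the likelihood ratio of gadget $i$. By (9), the negative parts satisfy $\sum_ib_i^-\le T/D=1/t$ at all times.

Consequently, $1/t+\sum_ib_i$ is a nonnegative martingale with mean $1/t$. By the maximal inequality, it stays below $20/t$ with probability at least $0.95$. Whenever it is below that level,
$$\sum_i|b_i|=\sum_ib_i+2\sum_ib_i^-\le\frac{21}t\le\frac{\nu t}{16}.$$
At such a time, Hoeffding's inequality shows that a guess matches $x$ with conditional probability at most $e^{-\nu t^2/512}\le e^{-2\ell}$.

The success probability is therefore at most
$$0.05+(T+n^\kappa)e^{-2\ell}+n^\kappa2^\ell e^{-8\ell}+(T+1)2^{-\ell}<0.1 ,$$
which is again a contradiction. ∎

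## E Proof of Proposition 4

**Deterministic games.** Let $k$ be the least integer with $\gamma^k\Delta\le\delta/2$. Expand all action sequences of length $k$ from $s$. Estimate the mean reward of each edge leaving depth $j$ to accuracy $\delta/(2k\gamma^j)$. By Hoeffding's inequality, all these estimates hold with probability at least $1-\eta$ after
$$O\big(k^2\gamma^{2j}\delta^{-2}\log(K^{k+1}/\eta)\big)$$
calls per edge. Rounding up is harmless, because $\gamma^j>\delta/2$ for $j<k$.

Put $V$ at the leaves and back up with $\operatorname{val}$. The error at the root is at most
$$\gamma^k\Delta+\sum_{j<k}\gamma^j\frac{\delta}{2k\gamma^j}\le\delta .$$
The number of calls is $\widetilde O\big(\delta^{-2}\sum_{j<k}(K\gamma^2)^j\big)$. For $j<k$,
$$(K\gamma^2)^j=\gamma^{-j(\beta-2)}\le(2\Delta/\delta)^{\omega_0},$$
which gives the claim.

**Stochastic games.** We use a multilevel fixed-point scheme started at $V$. Let $\lambda=(1+\gamma)/2$ and $b=\lceil32K/(1-\gamma)^2\rceil$. Define randomized estimates by $X_0=V$ and $X_j(s)=\operatorname{val}\hat Q_j(s,\cdot)$. Here $\hat Q_j(s,a)$ is the sum of the following independent terms:

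- the average of $\lceil b\,8^j\Delta^{-2}\rceil$ samples of $r+\gamma V(s')$;
- for each $l=1,\dots,j-1$, the average of $b\,8^{j-l}$ samples of $\gamma\,(X_l(s')-X_{l-1}(s'))$.

Each sample uses a fresh transition from $(s,a)$ and fresh recursive calls.

We show by induction that $X_j(s)$ has root mean square error at most $\Delta\lambda^j$ for every $s$. This holds for $j=0$. For $j\ge1$, the mean of $\hat Q_j(s,a)$ telescopes to $\mathbb E[r+\gamma X_{j-1}(s')]$. Its bias is thus at most $\gamma\Delta\lambda^{j-1}$. Since $\frac18\le\lambda^2/2$, its variance is at most
$$\frac{4\Delta^2}{b\,8^j}+\sum_{l=1}^{j-1}\frac{4\Delta^2\lambda^{2l-2}}{b\,8^{j-l}}\le\frac{8\Delta^2\lambda^{2j-2}}b .$$
Taking a maximum over at most $K$ actions, the root mean square error of $X_j(s)$ is at most
$$\big(\gamma+\sqrt{8K/b}\big)\Delta\lambda^{j-1}\le\Delta\lambda^j .$$

The number of calls satisfies $N_0=0$ and
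$$N_j\le Kb\Big(2\cdot8^j\Delta^{-2}+\sum_{l=1}^{j-1}8^{j-l}(1+N_l+N_{l-1})\Big).$$
With $A=64Kb$, induction gives
$$N_j\le3Kb\,A^j\Delta^{-2}\sum_{i\ge1}(8/A)^i\le A^j\Delta^{-2}.$$

Choose the least $j$ with $\Delta\lambda^j\le\delta/2$. By Chebyshev's inequality, $X_j(s)$ is within $\delta$ of $V^*(s)$ with probability at least $\frac34$. Return the median of $O(\log(2/\eta))$ copies. This proves Property 1 with $\omega=\log A/\log(1/\lambda)-2$. ∎

## F Proof of Corollary 5

For accuracy $u$, divide the cube into cells with side of order $u^{1/\alpha}$. In each cell, interpolate on a tensor grid by a polynomial of degree $\lceil\alpha\rceil$ in each variable, and clip the result to $[-\frac12,\frac12]$. The interpolation operator has norm at most some $C_1=C_1(\alpha,d)$ in the supremum norm. By Taylor's theorem, its error on $\mathcal F$ is at most $u/3$ once the constant in the cell size is small enough.

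There are $O(u^{-d/\alpha})$ nodes. Averaging $O(u^{-2}\log(2/u))$ labels at each node makes all sampling errors at most $u/(3C_1)$ with probability at least $\frac23$. A bias of $u/(3C_1)$ adds at most $u/3$ to the final error. So $\mathcal F$ is passively $(n,\varepsilon,3C_1)$-learnable with $n=\widetilde O(\varepsilon^{-2-d/\alpha})$. For small $\varepsilon$, Theorem 2(a) applied at accuracy $\varepsilon/\log^2(1/\varepsilon)$ gives the upper bound.

For the lower bound, $\mathcal F$ contains $m=\Omega(\varepsilon^{-d/\alpha})$ bumps of height $3\varepsilon$ with disjoint supports. Use the one-step games of Section 2.2. Under $f=0$, a solver of cost $N$ makes at most $N/m$ expected calls in the support of some bump. By (4), the transcripts under zero and under this bump have divergence at most $12\varepsilon^2N/m$. The solver distinguishes them with probability at least $\frac23$, so by Pinsker's inequality this divergence is at least $\frac29$. Hence $N=\Omega(\varepsilon^{-2-d/\alpha})$. ∎
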